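# Provable End-to-End Learning of Random Hierarchy Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiments, deep networks learn Random Hierarchy Models when all layers are trained together against a single loss. The existing proof of learnability, due to Ren, Dandi, Krzakala and Lee, trains one layer at a time and shows the label directly to each layer. Can ordinary backpropagation provably do the same job?

We prove that it can, at every depth $L$, for a convolutional network with multiplicative units, orthonormal filters and no skip connections. Starting from a random initialization, noisy gradient descent updates all layers simultaneously and recovers the label and every latent symbol. For the densest grammars, it uses plain input–label pairs and $\mathrm{poly}(m^L)$ time, where $m$ is the number of rules per symbol. With random cropping, it also handles sparse grammars and attains the $m^{(1+o(1))L}$ sample complexity of layerwise training. Both results follow from a theorem that assumes no hierarchy in the data: when such a network is wide, end-to-end training solves the layerwise training problem of every layer.

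## 1 Introduction

Deep learning is believed to work because backpropagation builds a hierarchy of features, although no hidden layer is told what to compute. Proofs of hierarchical learning at large depth usually avoid this situation. They train the layers in sequence [MS18, RDKL26, RWL26], supply intermediate labels [Dan26], or connect every layer to the output and design the objective around the hierarchy [AL23]. In a plain network, the first layer hears about the label only through all the other layers, which are untrained at first and keep changing afterwards. We ask whether such a network can still learn a deep hierarchy efficiently.

The Random Hierarchy Model (RHM) of [CPTFW24] is a standard test case. A label is expanded $L$ times. At each expansion, every symbol, taken from a vocabulary of size $V$, is replaced by one of its $m$ strings of length $s$. The learner sees the final sentence, of length $d=s^L$, and must output the label. The experiments of [CPTFW24] indicate that deep networks trained end-to-end need about $m^L$ samples, while shallow networks need exponentially many in $d$. Ren et al. [RDKL26] proved the bound $m^{(1+o(1))L}$ for layerwise training. We prove an end-to-end guarantee.

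**Theorem 1.1 (Informal version of Theorem 4.2 and Corollary 4.4).** *Fix $s$ and draw an RHM at random, with $V$ and $m$ at least polylogarithmic in $VL$. Take a polynomially wide, randomly initialized, $L$-layer convolutional network with multiplicative units, orthonormal filters and no skip connections. Train all layers simultaneously by noisy minibatch gradient descent, with one step size and one loss at the output.*

*(a) If $m=V^{s-1}$, the network learns the RHM from plain input–label pairs, with $\mathrm{poly}(m^L)$ samples and time.*

*(b) For general $m$, training on random crops needs $m^L\,\mathrm{poly}(d,V)$ samples and time. This is $m^{(1+o(1))L}$ when $m\to\infty$ and $\log V=o(L\log m)$.*

*In both cases, every latent symbol can be read linearly from the hidden vector at its node.*

In case (a) the sentences are uniformly distributed. All information about the grammar must therefore come from the label and pass through the whole network.

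The proof does not follow the training trajectory. It also cannot use a global strict saddle property, since the loss has critical points that are flat to an order growing with $L$. It rests on the following observation, which Theorem 4.5 makes precise.

**Informal Principle 1.2 (End-to-end training contains layerwise training).** *Suppose that (i) the initial network transmits every hidden channel to the last layer, (ii) training moves the weights by a distance nearly independent of the width, and (iii) the features stay normalized. Then training a wide network can stall only when no single layer can be made more predictive of the label.*

By (i) and (ii), at every time most channels are unused and are still transmitted to the last layer. If some layer discards a predictive feature, one can write that feature into an unused channel and read it at the output. By (iii), this is a direction of substantial negative curvature, and noisy gradient descent does not stall there.

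The result has limits. The tree is known, as in [RDKL26]. The polynomials have large degree, proportional to $s$. The proof uses the multiplicative units and the orthonormality constraint, so it does not cover ReLU networks. For sparse grammars we need crops, with one block of output units for each crop size.

**Organization.** Section 2 defines the data, the network and the algorithm. Section 3 rewrites the loss as a tensor approximation problem. Section 4 states the results and derives them from Theorem 4.5, and Section 5 concludes. Appendix A proves Theorem 4.5, and Appendix B treats random rules.

### 1.1 Related work

**Hierarchical learning.** The closest work is [RDKL26], whose shallow-to-deep chaining is the model for our Section 4.2. Earlier tree-structured data models appear in [Mos16, MS18]. Ren, Wang and Lee [RWL26] learn hierarchical staircase functions at logarithmic depth by layerwise coordinate descent, without knowing the tree. Allen-Zhu and Li [AL23] train layers jointly at slowly growing depth, using dense skip connections, special regularizers, and targets whose higher levels have rapidly decaying weight. Abbe and Sandon [AS20] show that gradient descent on a purpose-built network can emulate other learning algorithms. We know of no earlier end-to-end guarantee for the RHM at general depth.

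**Random Hierarchy Models.** When $m<V^{s-1}$, unlabeled sentences carry information about the grammar. For balanced and separated grammars, Korchinski, Favero and Wyart [KFW26] prove that a clustering algorithm recovers the non-root symbols from about $Vm^3$ samples, and they observe the same scaling in trained networks. Thus $m^L$ is a benchmark for supervised gradient training and is not a statistical limit. The signal bound in [RDKL26] is proved for a modified rule distribution with $m,V\asymp\log d$. Ours applies to the original distribution.

**Tensor networks and saddle points.** Our learner is a convolutional arithmetic circuit [CSS16], that is, a tree tensor network with shared weights. Its nonlinearity also appears in the first approximation result of [RDKL26]. Landscape results for related models [FG22, FWBH26] identify high-order saddles as the obstacle to efficient training. Obtaining a descent direction from an unused unit is an idea from low-rank optimization [BM05, HV17]. Here the unit must also have an intact path through all higher layers. Orthogonal initialization goes back to [SMG14]. To escape strict saddles we adapt the coupling argument of [JGNKJ17], which was extended to manifolds in [CB19, SFF19].

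## 2 Setup

**Notation.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For vectors and lists of parameters, $\|\cdot\|$ is the Euclidean norm, and $a=b\pm\epsilon$ means $\|a-b\|\le\epsilon$. We put $\mathrm{sym}(X)=(X+X^\top)/2$ and $\mathsf C=I_V-\mathbf 1\mathbf 1^\top/V$. The constants $C,C_0,C_1$, and those hidden in $O(\cdot)$ and $\mathrm{poly}(\cdot)$, are universal from here on.

### 2.1 Random Hierarchy Models

Let $s,V\ge2$, and consider the complete $s$-ary tree with root at level $0$ and $d=s^L$ leaves at level $L$.

**Definition 2.1.** For each level $l<L$, an RHM assigns to every symbol $\nu\in[V]$ a set of $m$ patches in $[V]^s$, and different symbols receive disjoint sets. The root symbol $\zeta$ is uniform in $[V]$. Given the symbol $Z_v$ of a node $v$, the symbols of its children form a uniformly chosen patch of $Z_v$, independently across nodes. The sentence $(\mu_1,\dots,\mu_d)$ lists the leaf symbols, and $\zeta$ is its label.

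These are the $(V,m)$-uniform non-ambiguous RHMs of [RDKL26]. Necessarily $m\le V^{s-1}$, and we call the RHM *maximal* if equality holds. In a *random* RHM, the assignment at each level is chosen uniformly and independently.

Let $\mathcal Q_l\in\mathbb R^{V\times V^s}$ be the transition matrix from a level-$l$ symbol to its patch. By disjointness, $\sqrt m\,\mathcal Q_l$ has orthonormal rows. Let $M_v=\mathbb E[e_\zeta e_{Z_v}^\top]$ be the joint law of the label and the symbol at $v$.

### 2.2 Learner model

Each node $v$ carries a vector $h_v\in\mathbb R^{1+r}$, with channels numbered $0,\dots,r$. At the leaves these vectors are the inputs $x_1,\dots,x_d$. For a level-$l$ node with children $v_1,\dots,v_s$, we set

$$h_v=\hat W_l\,(h_{v_1}\otimes\cdots\otimes h_{v_s}),\qquad \hat W_l=\begin{pmatrix}1&0\\0&W_l\end{pmatrix},\qquad f_\theta(x)=Uh_{\rm root}\in\mathbb R^k. \tag{1}$$

The entry $1$ is in the column indexed by $(0,\dots,0)$. If channel $0$ of every input equals one, then so does channel $0$ of every $h_v$. The other channels are then linear combinations of the nonconstant monomials in the children's channels.

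The parameters are $\theta=(U,W_0,\dots,W_{L-1})\in\mathbb R^p$. They are constrained to the manifold $\mathcal M$ on which $W_lW_l^\top=I_r$ for all $l$.

We embed a token $\mu$ as $c\,b_\mu$, where $b_1,\dots,b_V\in\mathbb R^{1+r}$ are orthonormal and $c=m^{1/(2s-2)}\in[1,\sqrt V]$. Training pairs $(x,y)$ are formed in one of two ways.

- **Plain data**, for maximal RHMs. Choose the $b_\mu$ with $\sum_\mu b_\mu=\sqrt V e_0$, so that channel $0$ of every token equals one. Put $x_j=c\,b_{\mu_j}$ and $y=e_\zeta$. For uniform notation, set $A_l=I_V$.
- **Cropped data**, for any RHM. Take $b_\mu=e_\mu$ and use $e_0$ as a mask token. Choose one of the $d'=(d-1)/(s-1)$ internal nodes uniformly, say $v$ at level $l$. Put $x_j=c\,b_{\mu_j}$ below $v$ and $x_j=e_0$ elsewhere. The target $y\in\mathbb R^{LV}$ has blocks numbered $0,\dots,L-1$. Block $l$ equals $d'A_le_\zeta$ and the others vanish. The weight $A_l=I-\mathsf C+m^{l/2}\mathsf C$ compensates for the weaker signal in small crops.

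In both cases, the prediction $\hat y$ is $V/c^2$ times the first $V$ outputs on the uncropped sentence. For plain data, $\hat y=f_\theta(x)$.

### 2.3 Training algorithm

We start from $U=0$ and from filters $W_l^0$ that act linearly:

$$\hat W_l^0\big((1,\bar h_1)\otimes\cdots\otimes(1,\bar h_s)\big)=\Big(1,\ s^{-1/2}\sum_{i=1}^sO_{l,i}\bar h_i\Big). \tag{2}$$

The $O_{l,i}$ are independent Haar-distributed $r\times r$ orthogonal matrices. We call this point $\theta_0$.

The loss on a sample is the correlation loss with weight decay, $-\langle y,f_\theta(x)\rangle+\frac12\|U\|_F^2$. Let $\hat g_t$ be its gradient averaged over $B$ fresh samples, and let $\omega_t$ be independent and uniform in the unit ball of $\mathbb R^p$. The update is

$$\Delta_t=-\eta\,P_{\theta_t}(\hat g_t+\sigma\omega_t),\qquad \theta_{t+1}=\mathrm{Orth}(\theta_t+\Delta_t). \tag{3}$$

Here $P_\theta$ is the tangent projection, which acts on the block of a filter $W$ by $X\mapsto X-\mathrm{sym}(XW^\top)W$. The map $\mathrm{Orth}$ replaces each filter $W$ by $(WW^\top)^{-1/2}W$. Both leave the $U$ block unchanged. The algorithm returns an iterate chosen uniformly from $\theta_0,\dots,\theta_{T-1}$.

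## 3 Warm-up: The loss as tensor approximation

**Unfolding the network.** Put $\chi(x)=x_1\otimes\cdots\otimes x_d$, and define

$$\Psi_L=I,\qquad \Psi_l=\hat W_l\,\Psi_{l+1}^{\otimes s},\qquad \Pi_l=\Psi_l^\top\Psi_l .$$

The hidden vector at a level-$l$ node is $\Psi_l$ applied to the tensor product of the inputs below it. In particular, $f_\theta(x)=U\Psi_0\chi(x)$. These large matrices are used only in the analysis. On $\mathcal M$, each $\Psi_l$ has orthonormal rows, and $\Pi_l\preceq\Pi_{l+1}^{\otimes s}$ are orthogonal projections.

Let $Y=\mathbb E[y\,\chi(x)^\top]$. Up to a constant, the population loss is

$$\mathcal L(\theta)=\tfrac12\|U\|_F^2-\langle U\Psi_0,Y\rangle+\tfrac12\|Y\|_F^2, \tag{4}$$

which equals $\frac12\|U\Psi_0-Y\|_F^2$ on $\mathcal M$.

For plain data, (4) is a square loss. Add to each token an independent standard Gaussian vector orthogonal to all the $b_\mu$, and call the result $\tilde x$. Then $\mathbb E[\chi(\tilde x)\chi(\tilde x)^\top]=I$ and $Y$ is unchanged, so $\mathcal L=\frac12\mathbb E\|f_\theta(\tilde x)-e_\zeta\|^2$ on $\mathcal M$.

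For a node $v$, let $\iota_v$ be the isometry that extends a tensor on the leaves below $v$ by putting $e_0$ at all other leaves. We call $Y_v=Y\iota_v$ the *signal at $v$*.

**The features of an RHM.** Let $\Phi_L$ have rows $b_\mu^\top$, and put $\Phi_l=\sqrt m\,\mathcal Q_l\Phi_{l+1}^{\otimes s}$. Each $\Phi_l$ has $V$ orthonormal rows. Let $\chi_v$ be the tensor product of the embedded tokens below $v$, without cropping. Let $S_l$ be the vertical stack of the matrices $A_lM_v$ over all level-$l$ nodes.

**Lemma 3.1.** *For every level-$l$ node $v$,*

$$\Phi_l\chi_v=c\,e_{Z_v},\qquad \mathbb E[e_\zeta\chi_v^\top]=c\,M_v\Phi_l,\qquad \mathbb E[\chi_v\chi_v^\top]\preceq c^2I. \tag{5}$$

*For both kinds of data, the first $V$ rows of $Y$ equal $(c/V)\Phi_0$. If $l<L$, then $Y_v$ contains $cA_lM_v\Phi_l$ as a block of rows. Moreover, $\|Y\|_F^2\le V\sum_{l<L}\|S_l\|_F^2$, and for every matrix $X$,*

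$$\mathbb E\langle y,X\chi(x)\rangle^2\le Vd^2\max_l\|A_l\|_2^2\,\|X\|_F^2 .$$

*Proof.* Since $c^s=c\sqrt m$, induction from the leaves gives $\Phi_l\chi_v=c\,e_{Z_v}$ and $\mathbb E[\chi_v\mid Z_v]=c\,\Phi_l^\top e_{Z_v}$. The second identity in (5) follows because $\zeta$ and $\chi_v$ are independent given $Z_v$. If $v$ has $n$ leaves, then different strings give orthogonal vectors $\chi_v$ of norm $c^n$. Each string has probability at most $m^{-(n-1)/(s-1)}=c^{-2(n-1)}$. This proves (5).

For plain data, $\langle e_0,x_j\rangle=1$, so $\iota_v^\top\chi(x)=\chi_v$ and $Y_v=cM_v\Phi_l$. For cropped data, block $l$ of $Y$ is $\sum_{v'}cA_lM_{v'}\Phi_l\iota_{v'}^\top$, summed over level $l$. Here $\Phi_l\iota_{v'}^\top\iota_v=0$ for $v'\ne v$, because every $b_\mu$ is orthogonal to $e_0$. Together with $M_{\rm root}=I/V$ and $A_0=I$, this gives the claims on $Y$ and $Y_v$. The last bound follows from $\|y\|\le d\max_l\|A_l\|_2$ and $\mathbb E[\chi(x)\chi(x)^\top]\preceq VI$. ∎

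**Flat saddles.** Consider plain data. Choose the bottom filter to vanish on all patches of tokens, let the higher filters use only columns with no zero index, and put $U=Y\Psi_0^\top$. The network is then constant on the data. After a perturbation of size $t$, channels $1,\dots,r$ at level $l$ have size $O(t^{L-l})$, so the loss falls by at most $O(t^{2L})$, with constants depending on the dimensions. Second-order information is useless at such a point. The proof has to show that training stays away from points like it.

## 4 Optimization results and proof sketch

We assume that the symbols at each level have linearly independent correlations with the label.

**Assumption 4.1.** There is $\gamma\in(0,1]$ such that $\sigma_{\min}(S_l)\ge\gamma$ and $\|S_l\|_F\le1/\gamma$ for all $l<L$.

This replaces the pairwise separation assumed in [RDKL26]. It asks for linear independence, but it pools the signal over all positions of a level.

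**Theorem 4.2.** *Consider plain or cropped data satisfying Assumption 4.1. Let $\varepsilon,\delta\in(0,1/2)$ and $\Lambda=dV/(\gamma\varepsilon\delta)$. One can choose $r,T\le\mathrm{poly}(\Lambda)$, $B\le\Lambda^{O(s)}\max_l\|A_l\|_2^2$, and $\eta,\sigma$, without knowing the rules, so that the following hold with probability at least $1-\delta$ for the network returned by (3).*

*(a) $\mathbb E\|\hat y-e_\zeta\|^2\le\varepsilon$.*

*(b) For every level $l$ there is a matrix $J_l$ with $\|J_l\|_2\le1$ such that $\mathbb E\|J_lh_v-e_{Z_v}\|^2\le\varepsilon$ for all level-$l$ nodes $v$.*

*The expectations are over a fresh uncropped sentence.*

**Proposition 4.3.** *Put $t=\log(10sVL/\delta)$, and suppose that $V\ge Ct$ and $Ct^4\le m\le V^{s-1}$. With probability at least $1-\delta$, a random RHM satisfies Assumption 4.1 with $1/\gamma=2V^2d^4$ for cropped data. In the maximal case, it also satisfies it with $1/\gamma=2V^2d^4m^{L/2}$ for plain data.*

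Processing a sample takes $r^{O(s)}$ arithmetic operations. Also $\|A_l\|_2^2\le m^L$, and $V,d\le m^L$ for a maximal RHM. We obtain the following.

**Corollary 4.4.** *Under the conditions of Proposition 4.3, both conclusions of Theorem 4.2 hold with probability at least $1-2\delta$. The numbers of samples and operations are at most $(m^L/\varepsilon\delta)^{O(s)}$ for plain data and $m^L(dV/\varepsilon\delta)^{O(s)}$ for cropped data.*

**Remark.** The regime $m,V,s\asymp\log d$ of [RDKL26] is also covered. With probability at least $1-L(Vm)^2/V^6=1-o(1)$, the patches at each level have distinct prefixes of length six. Given this event, the prefixes form a random RHM with branching factor six and the same label. A network that reads only the first six children of each node therefore learns from $m^L(6^LV)^{O(1)}=m^{(1+o(1))L}$ cropped samples, for fixed $\varepsilon$ and $\delta$.

### 4.1 Training all layers at once

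The next theorem is the core of the paper. It holds for arbitrary labels.

**Theorem 4.5.** *Let $R,\Gamma\ge1$ and $\xi,\delta\in(0,1/2)$. There is $r_0=\mathrm{poly}(d,k,R,1/\xi,1/\delta)$ such that for every $r\ge r_0$ one can choose $\eta,\sigma$, $T\le r$ and $B\le\Gamma r^{O(s)}$ with the following property. Suppose that the law of $(x,y)$ satisfies $\|Y\|_F\le R$ and $\mathbb E\langle y,X\chi(x)\rangle^2\le\Gamma\|X\|_F^2$ for all $X$. Then, with probability at least $1-\delta$, the returned network satisfies $\|U-Y\Psi_0^\top\|_F\le\xi$ and*

$$\big\|Y_v\,(\Pi_{l+1}^{\otimes s}-\Pi_l)\big\|_2\le\xi\qquad\text{for every }l<L\text{ and every level-}l\text{ node }v. \tag{6}$$

To interpret (6), suppose that the inputs are independent, with channel $0$ equal to one and $\mathbb E[x_jx_j^\top]=I$. Then $Y_v\Pi_{l+1}^{\otimes s}$ represents the regression of $y$ on all monomials entering $v$, and $Y_v\Pi_l$ represents its regression on $h_v$. So the filter loses almost nothing that predicts the label linearly. This is what training that layer directly on the label would achieve, although no such objective appears in (3).

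The proof has two parts. In Lemma A.2, we rotate channel $a$ of a filter toward a discarded feature. At the same time we change $U$ in the direction to which the initial network sends that channel, and we average the resulting curvature over $a$. The damage to the current output averages to $O(d^2R^2/\sqrt r)$, because a bounded readout cannot depend strongly on many channels. If the weights have moved a distance $D$, the damage to the paths averages to $O(d^2RD/\sqrt r)$. What remains is negative curvature whenever (6) fails.

In Lemma A.3, we show that most iterates are approximately second-order stationary, and that $D$ grows only polylogarithmically with $r$. A polynomial width therefore makes both errors small.

This is not a kernel regime. The network and its linearization at $\theta_0$ are additive functions of the tokens of a plain sentence. Most channels hardly move, but a few rotate completely.

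### 4.2 Shallow-to-deep chaining

*Proof of Theorem 4.2.* By Lemma 3.1, Theorem 4.5 applies with $R=\sqrt{VL}/\gamma$, $\Gamma=Vd^2\max_l\|A_l\|_2^2$ and $k\le LV$. Take $\xi=\gamma\sqrt\varepsilon/(2Vd)$, and suppose that its conclusions hold.

Put $\epsilon_l=\|\Phi_l(I-\Pi_l)\|_2$, so that $\epsilon_L=0$. As in the analysis of the hierarchical SVD [Gra10], split $I-\Pi_l$ into the mutually orthogonal projections $I-\Pi_{l+1}^{\otimes s}$ and $\Pi_{l+1}^{\otimes s}-\Pi_l$. The recursion for $\Phi_l$ gives

$$\|\Phi_l(I-\Pi_{l+1}^{\otimes s})\|_2^2\le\big\|I-(\Phi_{l+1}\Pi_{l+1}\Phi_{l+1}^\top)^{\otimes s}\big\|_2=1-(1-\epsilon_{l+1}^2)^s\le s\,\epsilon_{l+1}^2 .$$

Stacking (6) over the nodes of level $l$ and using Lemma 3.1 gives

$$\gamma\,\|\Phi_l(\Pi_{l+1}^{\otimes s}-\Pi_l)\|_2\le\|cS_l\Phi_l(\Pi_{l+1}^{\otimes s}-\Pi_l)\|_2\le\sqrt d\,\xi .$$

Hence $\epsilon_l^2\le s\epsilon_{l+1}^2+d\xi^2/\gamma^2$, and so $\epsilon_l\le d\xi/\gamma$ for every $l$.

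Put $J_l=c^{-1}\Phi_l\Psi_l^\top$. By (5), $J_lh_v-e_{Z_v}=-c^{-1}\Phi_l(I-\Pi_l)\chi_v$, and its mean square is at most $V\epsilon_l^2\le\varepsilon/4$. This proves (b).

The first $V$ rows of $U$ equal $(c/V)\Phi_0\Psi_0^\top+E$ with $\|E\|_F\le\xi$. Thus $\hat y=J_0h_{\rm root}+(V/c^2)E\Psi_0\chi_{\rm root}$. By (5), the last term has mean square at most $V^2\xi^2\le\varepsilon/4$. This proves (a). ∎

## 5 Conclusion

We have shown that a deep network learns the RHM without layerwise training, skip connections or intermediate labels. The unused channels of a wide, orthogonally initialized network keep every layer in contact with the label throughout training.

Three questions remain. The first is whether Principle 1.2 can be proved for pointwise activations with batch normalization. The second is whether plain data suffice for sparse grammars and for the sample exponent $1+o(1)$. The third, raised in [RDKL26], is how to learn when the tree is unknown.

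## Appendix A. Proof of Theorem 4.5: End-to-end training

We work on the convex set

$$\mathcal D=\{\theta:\ \|U\|_F\le2R,\ \|W_l\|_2\le1\text{ for all }l\}.$$

Use (4) and the formula for $P_\theta$ to define $g(\theta)=P_\theta\nabla\mathcal L(\theta)$ for all $\theta$. On $\mathcal M$ this is the Riemannian gradient. The Riemannian Hessian is the symmetric operator $H_\theta=P_\theta Dg(\theta)$ on the tangent space. Along a curve in $\mathcal M$ with normal acceleration, the second derivative of $\mathcal L$ is $\langle\dot\theta,H_\theta\dot\theta\rangle$ [Bou23, Chapter 5]. We call $\theta\in\mathcal M$ *$\kappa$-stationary* if $\|g(\theta)\|\le\kappa$ and $H_\theta\succeq-\kappa I$.

### A.1 Smoothness does not depend on the width

**Lemma A.1.** *Put $\beta=CR^2d^3$ and $\rho(\theta,\Delta)=\mathrm{Orth}(\theta+\Delta)-\theta-\Delta$.*

*(a) On $\mathcal D$ we have $\|D(U\Psi_0)[q]\|_F\le3Rd\|q\|$. The quantities $|\mathcal L|$ and $\|\nabla\mathcal L\|$, and the operator norms of $\nabla^2\mathcal L$, $Dg$ and $D^2g$, are at most $\beta$.*

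*(b) If $\Delta,\Delta'$ are tangent at $\theta,\theta'\in\mathcal M$ and have norm at most $\varrho\le1$, then*

$$\|\rho(\theta,\Delta)\|\le\tfrac12\|\Delta\|^2,\qquad \|\rho(\theta,\Delta)-\rho(\theta',\Delta')\|\le3\varrho\,(\|\Delta-\Delta'\|+\|\theta-\theta'\|).$$

*(c) If $\theta,\theta'\in\mathcal M$ are within distance $\varrho$ of $\bar\theta\in\mathcal M$, then $\|(I-P_{\bar\theta})(\theta-\theta')\|\le\varrho\|\theta-\theta'\|$. Also $\|P_\theta-P_{\theta'}\|_2\le2\|\theta-\theta'\|$.*

*Proof.* (a) The matrix $\Psi_0$ is built by products and tensor products from fewer than $d$ copies of the $\hat W_l$, each of spectral norm one. Each derivative replaces one copy by the corresponding direction. Hence the $j$-th derivative of $\Psi_0$ in unit directions has spectral norm at most $d^j$. That of $U\Psi_0$ has Frobenius norm at most $2Rd^j+jd^{j-1}$. On $\mathcal D$, the map $P_\theta$ and its first two derivatives have norm at most two. The product rule gives the claims.

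(b) For one filter, tangency gives $(W+\Delta)(W+\Delta)^\top=I+\Delta\Delta^\top$. Thus

$$\rho=\big((I+\Delta\Delta^\top)^{-1/2}-I\big)(W+\Delta),$$

whose norm is $\|(I+\Delta\Delta^\top)^{1/2}-I\|_F\le\|\Delta\|^2/2$. The map $X\mapsto(I+X)^{-1/2}$ is $\frac12$-Lipschitz in Frobenius norm on positive semidefinite matrices. So the first factor of $\rho$ has norm at most $\varrho^2/2$ and changes by at most $\varrho\|\Delta-\Delta'\|$. The second factor has spectral norm at most two. This gives the second bound.

(c) Put $q=W-W'$. Since $\mathrm{sym}(q(W+W')^\top)=0$, we have

$$\mathrm{sym}(q\bar W^\top)=\mathrm{sym}\big(q(\bar W-\tfrac12(W+W'))^\top\big).$$

This has norm at most $\varrho\|q\|$. The last claim follows from the bound on the derivative of $P_\theta$. ∎

### A.2 Stationary points near the initialization

If the level-$l$ node $v$ is reached from the root through children $i_0,\dots,i_{l-1}$, put $O_v=O_{0,i_0}\cdots O_{l-1,i_{l-1}}$. Let $v\ne v'$ lie on the same level $l<L$. Some Haar factor occurs exactly once in $O_v^\top O_{v'}$, so this matrix is Haar distributed and its trace has second moment one. By Markov's inequality and a union bound, with probability at least $1-d^2/r$,

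$$|\mathrm{tr}(O_v^\top O_{v'})|\le\sqrt r\qquad\text{for all such pairs.} \tag{7}$$

**Lemma A.2.** *Assume (7). Let $\kappa\le1\le D$ and $\sqrt r\ge6d^2R^2D/\kappa$. If $\theta\in\mathcal M\cap\mathcal D$ satisfies $\|\theta-\theta_0\|\le D$ and $H_\theta\succeq-\kappa I$, then (6) holds with $\xi=2\sqrt{d\kappa}$.*

*Proof.* Fix a node $v$ at level $l<L$, and put $n=s^l$. Let $\xi_v$ be the left side of (6). The range of $\Pi_{l+1}^{\otimes s}-\Pi_l$ is $(\Psi_{l+1}^{\otimes s})^\top\ker\hat W_l$. So there are unit vectors $u\in\mathbb R^k$ and $w\in\ker\hat W_l$ such that

$$\xi_v=u^\top Y_v\phi,\qquad \phi=(\Psi_{l+1}^{\otimes s})^\top w .$$

Write $\Psi_0=K\Psi_l^{\otimes n}$. Here $K=K_0$, where $K_l=I$ and $K_j=\hat W_jK_{j+1}^{\otimes s}$ for $j<l$. The $K_j$ have orthonormal rows and do not depend on $W_l$. A superscript $0$ denotes their initial values.

*Step 1: the layers above have barely changed.* We have

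$$K_j-K_j^0=(\hat W_j-\hat W_j^0)K_{j+1}^{\otimes s}+\hat W_j^0\big(K_{j+1}^{\otimes s}-(K_{j+1}^0)^{\otimes s}\big).$$

The first term has Frobenius norm $\|W_j-W_j^0\|_F$. For the second, write $K_{j+1}=\mathrm{diag}(1,\bar K)$. By (2), this term consists of the $s$ blocks $s^{-1/2}O_{j,i}(\bar K-\bar K^0)$, placed on disjoint sets of columns. Its Frobenius norm is therefore $\|K_{j+1}-K_{j+1}^0\|_F$. Summing over $j$ gives

$$\|K-K^0\|_F\le\sqrt L\,D. \tag{8}$$

*Step 2: one curve for each channel.* For $a\in[r]$, let $o_a=(0,O_ve_a)\in\mathbb R^{1+r}$. These vectors are orthonormal. Define a curve in $\mathcal M$ by replacing row $a$ of $\hat W_l$ with $\cos t\cdot e_a^\top\hat W_l+\sin t\cdot w^\top$, and replacing $U$ with $U+t\sqrt\kappa\,uo_a^\top$. Its squared speed is $1+\kappa\le2$. Its acceleration at $t=0$ is $-e_ae_a^\top W_l$, which is normal to $\mathcal M$. At $t=0$,

$$\Psi_l'=e_a\phi^\top,\qquad \Psi_l''=-e_ae_a^\top\Psi_l .$$

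Differentiating (4) twice and using $H_\theta\succeq-\kappa I$ gives

$$-2\kappa\le\kappa-2\sqrt\kappa\,G_a-F_a, \tag{9}$$

where

$$G_a=o_a^\top K(\Psi_l^{\otimes n})'\,Y^\top u,\qquad F_a=\big\langle UK(\Psi_l^{\otimes n})'',Y\big\rangle .$$

*Step 3: most channels are unused.* Let $E_{a,i}$ be the projection that acts as $e_ae_a^\top$ on tensor factor $i$ and as the identity on the other factors. The matrix $(\Psi_l^{\otimes n})''$ is a sum of $n^2$ terms, indexed by the ordered pair $(i,j)$ of differentiated factors. Term $(i,j)$ has spectral norm at most one, and it is unchanged by left multiplication with $E_{a,i}$. Hence $|F_a|\le nR\sum_i\|UKE_{a,i}\|_F$. For each $i$,

$$\sum_a\|UKE_{a,i}\|_F^2\le\|UK\|_F^2\le4R^2 .$$

By Cauchy–Schwarz,

$$\frac1r\sum_a|F_a|\le\frac{2n^2R^2}{\sqrt r}. \tag{10}$$

*Step 4: most channels still reach the output.* Let $G_a^0$ be $G_a$ with $K$ replaced by $K^0$. Since $\|(\Psi_l^{\otimes n})'\|_2\le n$, we have $|G_a-G_a^0|\le nR\,\|o_a^\top(K-K^0)\|$. By (8), the average of this bound over $a$ is at most $nR\sqrt L\,D/\sqrt r$.

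Iterating (2) gives

$$(K^0)^\top o_a=n^{-1/2}\sum_{v'}e_0\otimes\cdots\otimes(0,O_{v'}^\top O_ve_a)\otimes\cdots\otimes e_0,$$

where $v'$ runs over level $l$ and the middle factor is in position $v'$. Now $e_0^\top\Psi_l'=0$, and $e_0^\top\Psi_l$ is a tensor power of $e_0^\top$. So in term $v'$, only the derivative of factor $v'$ contributes, and

$$G_a^0=n^{-1/2}\sum_{v'}(O_v^\top O_{v'})_{aa}\;u^\top Y_{v'}\phi .$$

Average over $a$. The term $v'=v$ gives $\xi_v/\sqrt n$. By (7), the other terms together have absolute value at most $\sqrt n\,R/\sqrt r$. Therefore

$$\frac1r\sum_aG_a\ge\frac{\xi_v}{\sqrt n}-\frac{2d^2RD}{\sqrt r}. \tag{11}$$

Finally, average (9) over $a$ and insert (10) and (11):

$$\frac{2\sqrt\kappa\,\xi_v}{\sqrt n}\le3\kappa+\frac{6d^2R^2D}{\sqrt r}\le4\kappa .$$

Thus $\xi_v\le2\sqrt{d\kappa}$. ∎

### A.3 Reaching a stationary point without moving far

Given $\kappa,\delta\in(0,1/2)$, choose

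$$\eta=\frac1{10\beta},\quad \tau=\Big\lceil\frac{C_1\beta}{\kappa}\log\frac{p\beta}{\kappa\delta}\Big\rceil,\quad \varrho=\frac1{6C_0\tau},\quad T=\Big\lceil\frac{4\tau^2}{\varrho^2\delta}\Big\rceil,\quad \sigma=\frac1T,\quad \alpha=\frac{\delta}{T\sqrt p}.$$

The constant $C_0\ge1$ is fixed in the proof, and $C_1$ is then taken sufficiently large. In particular, $\sigma\le\varrho<\eta\kappa$ and $\tau\le T$. Call a gradient estimate *admissible* if $\|\hat g_t-\nabla\mathcal L(\theta_t)\|\le\varrho\sigma\alpha$.

**Lemma A.3.** *Run (3) with admissible estimates $\hat g_t$ that do not depend on $\omega_t,\omega_{t+1},\dots$. Then $\theta_t\in\mathcal M\cap\mathcal D$ and $\|\theta_t-\theta_0\|\le2\sqrt T$ for all $t\le T$. With probability at least $1-\delta$, all but $\delta T$ of the points $\theta_0,\dots,\theta_{T-1}$ are $\kappa$-stationary.*

*Proof.* For the analysis, continue the run to time $2T$ with exact gradients. Write $\Delta_t=-\eta(g(\theta_t)+n_t)$, where $\|n_t\|\le2\sigma$. Since $\nabla_U\mathcal L=U-Y\Psi_0^\top$,

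$$\|U_{t+1}\|_F\le(1-\eta)\|U_t\|_F+\eta(R+2\sigma).$$

So an admissible run never leaves $\mathcal M\cap\mathcal D$.

*Descent.* We have $\|\Delta_t\|\le1/5$, and hence $\|\theta_{t+1}-\theta_t\|\le1.1\|\Delta_t\|$. By Lemma A.1,

$$\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\le\langle g(\theta_t),\Delta_t\rangle+2\beta\|\Delta_t\|^2\le-\frac{\|\Delta_t\|^2}{4\eta}+2\eta\sigma^2 .$$

As $0\le\mathcal L\le\beta$ on $\mathcal M\cap\mathcal D$, summing gives

$$\sum_{t<2T}\|\Delta_t\|^2\le4\eta\beta+16\eta^2\sigma^2T\le1. \tag{12}$$

The distance bound follows by Cauchy–Schwarz.

Call a time $t<T$ *slow* if $\sum_{j=t}^{t+\tau-1}\|\Delta_j\|\le\varrho/2$. If $t$ is not slow, the squares of these norms sum to more than $\varrho^2/(4\tau)$. Each step belongs to at most $\tau$ windows. By (12), at most $4\tau^2/\varrho^2\le\delta T$ times are not slow. It remains to show, for each $t$, that

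$$\mathbb P[t\text{ is slow and }\theta_t\text{ is not }\kappa\text{-stationary}]\le\delta/T. \tag{13}$$

If $\|g(\theta_t)\|>\kappa$, then $\|\Delta_t\|\ge\eta\kappa/2>\varrho/2$, so $t$ is not slow.

*Escape.* Put $\bar\theta=\theta_t$ and $H=H_{\bar\theta}$. Suppose that the least eigenvalue of $H$ is $-\kappa'<-\kappa$, with unit eigenvector $e$. Since $\eta\|H\|_2\le1/10$, we have $\lambda:=\|I-\eta H\|_2=1+\eta\kappa'$.

Condition on $\bar\theta$ and on $\omega_{t+1},\dots,\omega_{t+\tau-1}$. Let $\mathcal B$ be the set of values of $\omega_t$ for which *some* sequence of admissible estimates makes $t$ slow. This set is compact. We claim that it meets every line parallel to $e$ in a set of diameter at most $\alpha$.

Otherwise there are two slow runs with $\omega_t'-\omega_t=\alpha'e$ and $\alpha'>\alpha$. Put $b=\eta\sigma\alpha'$, so that $\eta$ times any admissible error is at most $\varrho b$. For $1\le j\le\tau$, let

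$$q_j=\theta_{t+j}-\theta_{t+j}',\qquad z_j=P_{\bar\theta}\,q_j .$$

Both runs stay within $\varrho$ of $\bar\theta$. Lemma A.1(c) gives $\|q_j-z_j\|\le\varrho\|q_j\|$, and therefore $\|q_j\|\le2\|z_j\|$.

At the first step, $\Delta_t-\Delta_t'=be\pm2\varrho b$. For $1\le j<\tau$, parts (a) and (c) of Lemma A.1 give

$$\Delta_{t+j}-\Delta_{t+j}'=-\eta Dg(\bar\theta)[z_j]\pm\big(2\eta\beta\varrho\|q_j\|+2\eta\sigma\|q_j\|+2\varrho b\big).$$

The three errors come from linearizing $g$, from projecting the common noise at two different points, and from the gradient estimates. Apply Lemma A.1(b) and then $P_{\bar\theta}$. For a universal constant $C_0$, we obtain

$$z_1=be\pm C_0\varrho b,\qquad z_{j+1}=(I-\eta H)z_j\pm C_0\varrho(\|z_j\|+b).$$

Since $3C_0\varrho\tau=1/2$, induction on $j$ gives

$$\|z_j-\lambda^{j-1}be\|\le3C_0\varrho j\,\lambda^{j-1}b\le\tfrac12\lambda^{j-1}b .$$

Consequently,

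$$2\varrho\ge\|z_\tau\|\ge\tfrac12(1+\eta\kappa)^{\tau-1}\eta\sigma\alpha .$$

But $(\tau-1)\log(1+\eta\kappa)\ge\frac{C_1}{40}\log\frac{p\beta}{\kappa\delta}$, whereas $\log\frac1{\eta\sigma\alpha}=O\big(\log\frac{C_1p\beta}{\kappa\delta}\big)$. For large $C_1$ this is a contradiction, and the claim follows.

The ratio of the volumes of the unit balls in dimensions $p-1$ and $p$ is at most $\sqrt p$. So $\mathbb P[\omega_t\in\mathcal B]\le\alpha\sqrt p=\delta/T$, which proves (13). ∎

### A.4 Completing the proof

*Proof of Theorem 4.5.* Put $\kappa=\xi^2/(4d)$ and use the parameters of Section A.3. We require

$$r\ge144\,d^4R^4T/\kappa^2. \tag{14}$$

We have $p\le(L+k)(r+1)^{s+1}$ and $s\le d$. So $T=O(\tau^4/\delta)$ is at most $\mathrm{poly}(d,k,R,1/\xi,1/\delta)\cdot\log^4r$. Thus (14) holds for all $r\ge r_0$, for a suitable polynomial $r_0\ge k$. It implies $T\le r$ and $d^2/r\le\delta$.

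By Lemma A.1(a) and the assumption on the data, each coordinate of a one-sample gradient has variance at most $9\Gamma R^2d^2$ on $\mathcal D$. Choose

$$B=\Big\lceil\frac{9p\,\Gamma R^2d^2\,T}{(\varrho\sigma\alpha)^2\delta}\Big\rceil\le\Gamma r^{O(s)} .$$

By Chebyshev's inequality, an estimate computed at a point of $\mathcal D$ is inadmissible with probability at most $\delta/T$. Consider the process that replaces every inadmissible estimate by the exact gradient. It satisfies Lemma A.3, and it agrees with (3) for $T$ steps with probability at least $1-\delta$.

Therefore, with probability at least $1-4\delta$, event (7) holds and the returned point is $\kappa$-stationary, lies in $\mathcal D$, and is within $D=2\sqrt T$ of $\theta_0$. Its gradient bound gives $\|U-Y\Psi_0^\top\|_F\le\kappa\le\xi$. By (14), Lemma A.2 applies and gives (6). Replacing $\delta$ by $\delta/4$ finishes the proof. ∎

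## Appendix B. Signal lower bounds

We use three known results.

1. **Gaussian matrices** [DS01, Theorem II.13]. For $N\ge n$, all singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+\sqrt{2t}$ of $\sqrt N$, with probability at least $1-2e^{-t}$.

2. **Spectrum universality** [BvH24, Section 2.2.1]. Let $X$ be an $N\times N$ deterministic symmetric matrix plus a sum of independent centered symmetric matrices, each of spectral norm at most $R_0$. Let $G$ be a Gaussian matrix with the same mean and covariance. Put $\varsigma^2=\|\mathbb E(X-\mathbb EX)^2\|_2$ and $\varsigma_*^2=\sup_{\|u\|=\|w\|=1}\mathbb E\langle u,(X-\mathbb EX)w\rangle^2$. With probability at least $1-Ne^{-t}$, the Hausdorff distance between the spectra of $X$ and $G$ is $O(\varsigma_*t^{1/2}+R_0^{1/3}\varsigma^{2/3}t^{2/3}+R_0t)$.

3. **Permutation sums** [MJCFT14, Corollary 10.3]. Let $(X_{ij})_{i,j\le n}$ be symmetric $N\times N$ matrices with sum zero and spectral norm at most $R_0$. Put $\varsigma^2=\|n^{-1}\sum_{i,j}X_{ij}^2\|_2$. For a uniform permutation $\pi$, with probability at least $1-Ne^{-t}$, we have $\lambda_{\max}(\sum_iX_{i\pi(i)})=O(\varsigma\sqrt t+R_0t)$.

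### B.1 One-step concentration

Let $P_{l,i}\in\mathbb R^{V\times V}$ be the transition matrix from a level-$l$ symbol to its $i$-th child.

**Lemma B.1.** *Under the conditions of Proposition 4.3, for each $l$, with probability at least $1-10sVe^{-t}$,*

$$\frac{s}{100m}\|\mathsf Cz\|^2\le\sum_{i=1}^s\|\mathsf CP_{l,i}z\|^2\le\frac{10s}{m}\|\mathsf Cz\|^2\qquad\text{for all }z\in\mathbb R^V. \tag{15}$$

*Proof.* Let $E\in\mathbb R^{(V-1)\times V}$ have orthonormal rows spanning $\mathbf 1^\perp$, and let $u_\nu$ be its columns. Then $\sum_\nu u_\nu=0$ and $\sum_\nu u_\nu u_\nu^\top=I$. For a symbol $\nu$ and a patch $\boldsymbol\mu$, let $X(\nu,\boldsymbol\mu)$ be the vertical stack of the $s$ matrices $u_\nu u_{\mu_i}^\top$. Its spectral norm is at most $\sqrt s$.

The sum $X$ of these matrices over all rules is the stack of the matrices $mEP_{l,i}E^\top$. Put $a=\sqrt{sm}$. Since $P_{l,i}\mathbf 1=\mathbf 1$, it suffices to show that the singular values of $X$ lie in $[0.1a,3.1a]$.

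*Independent assignments.* Let $\epsilon=c_0/t$ for a small universal $c_0$, and let $m'=(1-\epsilon)m$. Assign each patch independently, giving it to each symbol with probability $m'/V^s$ and leaving it unassigned otherwise. Let $X_1$ be the resulting sum. Its summands, one for each patch, are independent and centered. For a test matrix $N$ with blocks $N_i$,

$$\mathbb E\langle X_1,N\rangle^2=\frac{m'}{V^s}\sum_{\nu,\boldsymbol\mu}\Big(\sum_iu_\nu^\top N_iu_{\mu_i}\Big)^2=\frac{m'}V\|N\|_F^2 .$$

So the Gaussian matrix $G_1$ with the same covariance has independent $\mathcal N(0,m'/V)$ entries. By result 1 and $V\ge Ct$, its singular values lie in $[0.25a,2a]$ with probability at least $1-2e^{-t}$.

Apply result 2 to the shifted dilation

$$\begin{pmatrix}aI&X_1\\X_1^\top&-aI\end{pmatrix}.$$

Its negative eigenvalues are exactly the numbers $-\sqrt{a^2+\sigma_j(X_1)^2}$, and its other eigenvalues are at least $a$. The same holds with $G_1$ in place of $X_1$. The parameters satisfy $\varsigma\le a$, $\varsigma_*\le\sqrt{m/V}$ and $R_0\le\sqrt s$. So the distance between the two spectra is

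$$a\cdot O\big(\sqrt{t/V}+m^{-1/6}t^{2/3}+m^{-1/2}t\big)\le0.01a,$$

except with probability $(s+1)Ve^{-t}$. The singular values of $X_1$ then lie in $[0.2a,3a]$.

*Completing the rules.* By the Chernoff bound, every symbol receives between $(1-2\epsilon)m$ and $m$ patches, except with probability $2Ve^{-\epsilon^2m/3}\le2Ve^{-t}$. On this event, complete every set to size $m$ with uniformly chosen unassigned patches. Off this event, draw fresh uniform rules.

Given the counts, the construction is invariant under permutations of the patches. The completed rules are therefore uniform. For the same reason, the added patches form a uniform family of disjoint sets with prescribed sizes $n_\nu\le2\epsilon m$.

Their contribution is thus distributed as $X_2=\sum_jX(\nu_j,\pi(j))$, where $\pi$ is a uniform bijection from $[V^s]$ to the patches. Each symbol $\nu$ occurs $n_\nu$ times among the $\nu_j$, and the remaining terms are zero. For a uniform patch $\boldsymbol\mu$, the matrix $X(\nu,\boldsymbol\mu)$ has mean zero, and

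$$\mathbb E\,X(\nu,\boldsymbol\mu)^\top X(\nu,\boldsymbol\mu)\preceq\frac sVI,\qquad \mathbb E\,X(\nu,\boldsymbol\mu)X(\nu,\boldsymbol\mu)^\top\preceq I_s\otimes u_\nu u_\nu^\top .$$

Result 3 therefore applies to the unshifted dilation of $X_2$ with $\varsigma^2\le2\epsilon a^2$ and $R_0=\sqrt s$. It gives

$$\|X_2\|_2\le a\cdot O(\sqrt{c_0}+t/\sqrt m)\le0.1a,$$

except with probability $(s+1)Ve^{-t}$. Since $X=X_1+X_2$, the claim follows by adding the failure probabilities. ∎

### B.2 Multistep concentration

*Proof of Proposition 4.3.* With probability at least $1-\delta$, (15) holds at every level. For the node $v$ reached through children $i_0,\dots,i_{l-1}$, we have $M_v=V^{-1}P_{0,i_0}\cdots P_{l-1,i_{l-1}}$. Applying (15) successively to the sums over $i_0,i_1,\dots$ gives

$$\frac{(s/100)^l}{V^2}\|\mathsf Cz\|^2\le m^l\sum_v\|\mathsf CM_vz\|^2\le\frac{(10s)^l}{V^2}\|\mathsf Cz\|^2 .$$

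Let $p_v=M_v^\top\mathbf 1$ be the law of $Z_v$. For cropped data,

$$\|S_lz\|^2=\frac1V\sum_v\langle p_v,z\rangle^2+m^l\sum_v\|\mathsf CM_vz\|^2 .$$

The mean of the entries of $z$ differs from $\langle p_v,z\rangle$ by at most $\|\mathsf Cz\|$. Hence $\|z\|^2\le3V(\langle p_v,z\rangle^2+\|\mathsf Cz\|^2)$. Using $2^L\le d$, we conclude that

$$\sigma_{\min}(S_l)^2\ge\frac{100^{-L}}{3V^3}\ge\frac1{3V^3d^7},\qquad \|S_l\|_F^2\le2(10s)^L\le2d^5 .$$

So Assumption 4.1 holds with $1/\gamma=2V^2d^4$. Replacing $A_l$ by the identity divides $\sigma_{\min}(S_l)$ by at most $m^{L/2}$ and does not increase $\|S_l\|_F$. This gives the claim for plain data. ∎
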